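\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\begin{document}

\title{The minimax rate of frontier estimation when the conditional tail index is not smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We determine, up to logarithmic factors, the minimax rate of uniform estimation of a H\"older frontier in the conditional Hall class, when the tail index is an arbitrary function of the covariate with values in an interval $[\amin,\amax]$. The exponent is given by the exit law from a strip of a planar Brownian motion which is moved one unit to the left whenever it touches this interval. Local maxima have the optimal exponent if and only if $\amax\leq 2\lfloor\amax-\amin\rfloor+2$. When $\amax>2$, the lack of smoothness of the index costs a power of the sample size however short the interval is, and this power vanishes only like $1/|\log(\amax-\amin)|$.

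\section{Introduction}

Suppose that we observe an independent sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ from the law of a pair $(X,Y)$ in $E\times[0,\infty)$, where $E=[0,1]^d$. We wish to recover the frontier $g$, whose value at $x$ is the right endpoint of $Y$ given $X=x$. Girard {\it et al.} (2013) estimate $g$ by a kernel regression of a high power $Y^{p_n}$ on $X$, with bandwidth $h_n$. Girard {\it et al.} (2014) obtain an almost sure uniform rate for this estimator in the conditional version of the class of Hall (1982),
\begin{equation}
\label{hall}
\PP\left(Y\geq(1-s)g(x)\,|\,X=x\right)=s^{\alpha(x)}\left[C(x)+D(x,s)\,s^{\beta}\right],\qquad 0<s\leq1.
\end{equation}
Their hypotheses do not treat the nuisance functions alike. Continuity in $x$ is enough for $C$, $D$ and the design density, whereas the tail index $\alpha$ has to be H\"older continuous, and its H\"older exponent enters the bias. We ask how well $g$ can be estimated when nothing is known about $\alpha$ except that it takes its values in an interval $[\amin,\amax]$. Neighbouring observations may then have unrelated tail indices.

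Let $g$ be H\"older continuous with exponent $\eta$, ignore logarithms, and write rates in the form $n^{-\eta/(d+\kappa\eta)}$. Two values of $\kappa$ serve as landmarks. The first is $\kappa=\amax$. It is attained by local maxima, and it is the value displayed by Girard {\it et al.} (2014). Rates of this form are minimax in models without a polynomial second order condition, see H\"ardle {\it et al.} (1995) and Jirak {\it et al.} (2014). The second is
$$
\kappa_0=\frac{\amax+2\beta}{1+\beta},
$$
which is smaller when $\amax>2$. In that case, if $\alpha$ is as smooth as $g$, Theorem~2 of Girard {\it et al.} (2014) gives $\kappa=\kappa_0$ on choosing $h_n^{\eta}=p_n^{-1-\beta}=(\log n/n)^{\eta/(d+\kappa_0\eta)}$. The possibility of beating the maximum for an index larger than 2 goes back to Hall (1982) in the case without a covariate. The work closest to ours is Hall {\it et al.} (1997), who build optimal estimators of a support curve with a large, smoothly varying index. Hall and Van Keilegom (2009) and Jirak {\it et al.} (2014) also allow the index to vary, and assume it H\"older continuous. Einmahl and He (2023) allow far more heterogeneity, but their target is the index of an averaged heavy-tailed distribution. We know of no earlier determination of the rate in~(\ref{hall}) for a large index without smoothness.

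We show that the optimal $\kappa$ is in general neither of the two landmarks, and we find it for all $\amin<\amax$ and $\beta$. Several of our tools are borrowed. The duality between tests and distances of convex hulls is due to Le Cam (1973), and was applied to functional estimation by Donoho and Liu (1991). It is combined with complex analysis, for other problems, in Polyanskiy {\it et al.} (2017) and Polyanskiy and Wu (2019). Randomising a nuisance function on very small cells is a device found, for instance, in Robins and Ritov (1997). What is specific to the present problem is a boundary condition which ties each point $a\in[\amin,\amax]$ to $a-1$. We solve the resulting boundary value problem and derive both the estimator and the lower bound from its solution.

Section~\ref{main} defines the exponent and the estimator, and states the results. They are proved in Section~\ref{proofs}, with the help of four lemmas gathered in the Appendix.

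\section{Main results}
\label{main}

Fix $\eta\in(0,1]$, $\beta>0$, $M>1$ and $I=[\amin,\amax]$ with $0<\amin<\amax$. We denote by $\mathcal P$ the set of laws of $(X,Y)$ which satisfy the following two conditions.

{\bf $(A)$} $X$ has a density $f\geq1/M$ on $E$, the frontier $g$ takes its values in $[1/M,M]$, and $|g(x)-g(x')|\leq M\|x-x'\|^{\eta}$ for all $x,x'\in E$.

{\bf $(H)$} Equation~(\ref{hall}) holds for Borel functions $\alpha$, $C$ and $D$ with values in $I$, $[1/M,M]$ and $[-M,M]$ respectively.

To define the exponent, regard $I$ as a segment of the complex plane and let
$$
m=\amax/2,\qquad r=\amax+\beta,\qquad L=r-m,\qquad\Sigma=\{z\in\mathbb C:\ m<\re z<r\}.
$$
For $a\in I$, the number of unit steps to the left needed to leave $I$ is $k(a)=\lfloor a-\amin\rfloor+1$. Put
$$
k=k(\amax)\qquad\textrm{and}\qquad\lambda=m-k,\qquad\textrm{so that}\quad\amax-k=m+\lambda<\amin.
$$
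If $\lambda\leq0$, set $q=0$. If $\lambda>0$, then $I\subset\Sigma$. Start a planar Brownian motion at $\amax$, and move it by $-1$ each time it touches $I$, repeating the move if it lands in $I$. Let $\zeta$ be its first position outside $\Sigma$, which is well defined by Lemma~\ref{lemV}, and set
\begin{equation}
\label{defq}
q=\frac{\PP(\re\zeta=r)}{1+\EE\left[1\wedge\lambda^{-1}(m-\re\zeta)_+\right]}.
\end{equation}
When $\amin\geq m+1$, no move can cross the left side of the strip, and $q$ is just the probability of leaving through the right side. In all cases we define
\begin{equation}
\label{defkappa}
\kappa=\amax-\frac{2\beta q}{1-q}\qquad\textrm{and}\qquad\rho=\frac{\eta}{d+\kappa\eta}.
\end{equation}

We now describe the estimator. Let $\eps_n=(n^{-1}\log^2n)^{\rho}$, and divide $E$ into cubes $Q$ of side $h_n=1/\lceil\eps_n^{-1/\eta}\rceil$. Let $Y_Q=\max\{Y_i:X_i\in Q\}$, with $\max\varnothing=0$. If $\lambda\leq0$, we take $\widetilde g_n=Y_Q$ on $Q$. If $\lambda>0$, let $\varphi$ and $b$ be the function and the constant constructed in Lemma~\ref{lemphi} for $R=\eps_n^{-\beta/(1-q)}$, and put
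$$
\Lambda=R^{-q}\log^2n,\qquad U=(\log n)^{b+1},\qquad\delta_n=U\eps_n,
$$
$$
\psi(s)=\int_{s\vee1}^{\infty}\varphi(t)\,dt+\Lambda\ind_{\{s\leq0\}},\qquad T_Q(\gamma)=\sum_{i=1}^n\psi\left(\frac{\gamma-Y_i}{\eps_n}\right)\ind_{\{X_i\in Q\}}.
$$
The value of $\widetilde g_n$ on $Q$ is then the smallest $\gamma\in\delta_n\mathbb Z\cap[Y_Q-3\delta_n,M]$ such that $T_Q(\gamma-\delta_n)\geq\frac54T_Q(\gamma)$, or $M$ if there is none. The tail index is never estimated.

\begin{Theo}
\label{upper}
There is a constant $K$ such that, for every $t>0$,
$$
\sup_{\mathcal P}\ \PP\left(\sup_{x\in E}|\widetilde g_n(x)-g(x)|>n^{-\rho}(\log n)^K\right)=\operatorname O(n^{-t}).
$$
In particular, under $(A)$ and $(H)$, $\sup_E|\widetilde g_n-g|=\operatorname O(n^{-\rho}(\log n)^K)$ almost surely.
\end{Theo}

The exponent $\rho$ cannot be improved, even at a single point.

\begin{Theo}
\label{lower}
There is a constant $K$ such that, for every $x_0\in E$,
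$$
\liminf_{n\to\infty}\ \inf_{\widehat g}\ \sup_{\mathcal P}\ \PP\left(|\widehat g-g(x_0)|\geq n^{-\rho}(\log n)^{-K}\right)\geq\frac12,
$$
where the infimum is over all estimators. The same holds if $\mathcal P$ is restricted to laws for which $X$ is uniform and $\alpha$, $C$, $D$ are infinitely differentiable in $x$.
\end{Theo}

By the last sentence, qualitative smoothness of $\alpha$ brings no uniform improvement. A bound on its modulus of continuity is needed. The next result places $\kappa$ between the two landmarks.

\begin{Coro}
\label{corkappa}
\begin{enumerate}[label=(\roman*)]
\item One has $\kappa=\amax$ if and only if $\amax\leq2\lfloor\amax-\amin\rfloor+2$. Otherwise
$$
\frac{k(\amax+2\beta)}{k+\beta}<\kappa<\amax.
$$
\item If $\amax>2$, then $\kappa>\kappa_0$ for every $\amin<\amax$. As $\amin\uparrow\amax$,
$$
\kappa-\kappa_0\sim\frac{\beta(\amax+2\beta)}{(1+\beta)^2\,|\log(\amax-\amin)|}\ \log\frac{\sin\big(\pi(\amax-1)/(\amax+2\beta)\big)}{\sin\big(\pi/(\amax+2\beta)\big)}.
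$$
\end{enumerate}
\end{Coro}

For example, take $\amax=4$ and $\beta=1$, so that $\kappa_0=3$. If the index ranges over $[3,4]$, then $\kappa=4$ and the second order condition does not improve the exponent. If it ranges over $[4-w,4]$ with $0<w<1$, then $3<\kappa<4$, and $\kappa-3\sim\frac32\log2/|\log w|$ as $w\to0$.

The same exponent governs endpoint estimation from heterogeneous data without a covariate.

\begin{Coro}
\label{corend}
Let $Y_1,\ldots,Y_n\geq0$ be independent with a common right endpoint $g\in[1/M,M]$. Assume that each of them satisfies~(\ref{hall}) with its own unknown $\alpha$, $C$ and $D$, bounded as in $(H)$. Then the upper and lower bounds of Theorems~\ref{upper} and~\ref{lower} hold for the estimation of $g$, with $\rho=1/\kappa$.
\end{Coro}

Here is an informal reading of~(\ref{defq}). Consider the Mellin transform of a test function of the distance to the frontier. Its value at $a\in I$ is the mean of the statistic when the index is $a$. Its value at $a-1$ measures the response to a displacement of the frontier. As the index is unknown, the first must not exceed the second, and this explains the unit moves. The size of the transform on the line $\re z=m$ controls the variance, and its size on $\re z=r$ controls the bias due to $D$. Brownian motion enters because the logarithm of its modulus is subharmonic.

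We do not determine the exact power of $\log n$. The estimator uses $I$, $\beta$, $\eta$ and $M$, and adaptation to these parameters is not considered.

\section{Proofs of the main results}
\label{proofs}

The letters $c$ and $K$ denote positive constants which may change from line to line. Like the constants in $\operatorname O(\cdot)$, they depend only on $d,\eta,\beta,M$ and $I$. When $\lambda>0$, we use the function $V$ of Lemma~\ref{lemV} and, for real $x\leq r$, the functions
\begin{equation}
\label{defW}
\begin{gathered}
\ell(x)=q\max\left(\frac{x-m}{\lambda},-1\right),\\
W(x)=\begin{cases}\ell(x),&x\leq m,\\V(x),&x\geq m,\end{cases}\qquad
W^*(x)=\begin{cases}\ell(x),&x\leq m,\\(x-m)/L,&x\geq m.\end{cases}
\end{gathered}
\end{equation}

Theorem~\ref{upper} rests on the following fact: whatever the index, the mean of a summand of $T_Q(\gamma)$ is close to a positive combination of powers of $g(x)-\gamma$. With $\Phi(y)=\int_1^\infty s^y\varphi(s)\,ds$, define for $a\in I$
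$$
P_a(u)=\sum_{j=k(a)}^{\lfloor a\rfloor}\binom aj\Phi(a-j)_+\,u^j+\Lambda u^a.
$$

\begin{Prop}
\label{propmoments}
Assume $(A)$, $(H)$ and $\lambda>0$. For $x\in E$ and $\gamma\in\RR$, write $a=\alpha(x)$, $C_x=C(x)g(x)^{-a}$, $u=(g(x)-\gamma)/\eps_n$ and $\Psi=\psi((\gamma-Y)/\eps_n)$. Uniformly over $\mathcal P$, $x$ and $U\leq u\leq3/(\eps_n\log n)$, for large $n$:
\begin{enumerate}[label=(\roman*)]
\item $\eps_n^aP_a(u)\geq\Lambda\eps_n^{\kappa}$;
\item $\EE(\Psi\,|\,X=x)=C_x\,\eps_n^aP_a(u)(1+\operatorname o(1))$;
\item $|\Psi|\leq2\Lambda$ and $\EE(\Psi^2\,|\,X=x)\leq K\Lambda\eps_n^aP_a(u)$.
\end{enumerate}
\end{Prop}

{\bf Proof of Proposition~\ref{propmoments}.} Write $\eps=\eps_n$. The quantities $\log R$, $\log(1/\eps)$ and $\log n$ are of the same order, and $1\leq k(a)\leq k<m<a$.

(i) For $k(a)\leq j\leq a$, Lemma~\ref{lemphi}(ii) gives $P_a(u)\geq u^j(\Phi(a-j)+\Lambda)\geq u^jR^{W(a-j)}$. Take $j=k(a)$, and then $j=k$. By Lemma~\ref{lemV}(iii) and $q<\lambda/L$,
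\begin{equation}
\label{Plow}
P_a(u)\geq u^{k(a)}R^{V(a)}\qquad\textrm{and}\qquad P_a(u)\geq UR^{\ell(a-k)}\geq UR^{q-(\amax-a)/L}.
\end{equation}
Since $1-q\geq\beta/L$, we have $\eps R^{1/L}\leq1$. Hence $\eps^aP_a(u)\geq U\eps^{\amax}R^q\geq\Lambda\eps^{\amax}R^{2q}=\Lambda\eps^\kappa$.

(ii) Given $X=x$, let $F$ be the distribution function of $Z=(g(x)-Y)/\eps$. By $(A)$ and $(H)$,
\begin{equation}
\label{Fexp}
|F(s)-C_x\eps^as^a|\leq K\eps^as^a\min((\eps s)^\beta,1)\qquad\textrm{for all }s>0.
\end{equation}
As $\Psi=\psi(Z-u)$, its conditional mean is $\int_1^\infty\varphi(s)F(s+u)\,ds+\Lambda F(u)$. Because $\eps u\to0$, the second term is $C_x\eps^a\Lambda u^a(1+\operatorname o(1))$. In the first, (\ref{Fexp}) and Taylor's formula give, on treating $s\leq u$ and $s>u$ separately,
$$
\frac{F(s+u)}{C_x\eps^a}=\sum_{j=0}^{\lfloor a\rfloor}\binom aju^js^{a-j}+\operatorname O(u^a)+\operatorname O\left(s^a\min((\eps s)^\beta,1)\right).
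$$
We integrate this against $\varphi$. By Lemma~\ref{lemphi}(i) at the point $k$, we have $\int_1^\infty|\varphi|\leq KR^{-q}$, so the first remainder contributes $\operatorname o(\Lambda u^a)$. By the same bound at the point $a+\beta$, and since $\eps^\beta=R^{q-1}$, the second contributes at most
$$
KR^{1-(\amax-a)/L}\int_1^\infty\min(\eps^\beta,s^{-\beta})\frac{ds}s\leq KR^{q-(\amax-a)/L}\log n=\operatorname o(P_a(u)).
$$
There remains $\sum_j\binom aju^j\Phi(a-j)$. If $j<k(a)$, then $a-j\in I$ and $V(a-j)=V(a)$. By Lemma~\ref{lemphi}(iii) and~(\ref{Plow}), such a term is $\operatorname O(u^{k(a)-1}R^{V(a)}\log^bn)=\operatorname o(P_a(u))$. If $j\geq k(a)$, Lemma~\ref{lemphi}(ii) shows that replacing $\Phi(a-j)$ by its positive part costs $\operatorname O(u^aR^{-q}\log n)=\operatorname o(\Lambda u^a)$. This proves (ii).

(iii) The first bound follows from $\int_1^\infty|\varphi|\leq KR^{-q}$. If $Z>2u$, Lemma~\ref{lemphi}(i) at the point $a/2$ gives $|\Psi|\leq KR^{\ell(a/2)}Z^{-a/2}$. Since $F(s)\leq\min(K\eps^as^a,1)$, an integration by parts yields
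$$
\EE(\Psi^2\,|\,X=x)\leq K\eps^a\left[\Lambda^2u^a+R^{2\ell(a/2)}\log n\right].
$$
By~(\ref{defW}), $2\ell(a/2)=\ell(a-k)-q$, and~(\ref{Plow}) completes the proof. \CQFD

{\bf Proof of Theorem~\ref{upper}.} Let $g_Q=\inf_Qg$. The oscillation of $g$ on $Q$ is $\operatorname O(\eps_n)$, and $nh_n^d\eps_n^\kappa\geq c\log^2n$. For all small $s>0$, $(A)$ and $(H)$ give
\begin{equation}
\label{max}
\PP(Y_Q<g_Q-s)\leq\exp(-cnh_n^ds^{\amax}).
\end{equation}
If $\lambda\leq0$, then $\kappa=\amax$, and it suffices to take $s=\eps_n$ and to sum over the cubes.

Let $\lambda>0$. For $\gamma\in\delta_n\mathbb Z\cap[g_Q-2/\log n,\,g_Q-\delta_n]$, put
$$
t_Q(\gamma)=n\int_QC_x\,\eps_n^{\alpha(x)}P_{\alpha(x)}\left(\frac{g(x)-\gamma}{\eps_n}\right)f(x)\,dx.
$$
By Proposition~\ref{propmoments}, $T_Q(\gamma)$ is a sum of independent terms bounded by $2\Lambda$. Its mean is $t_Q(\gamma)(1+\operatorname o(1))$, its variance is at most $K\Lambda t_Q(\gamma)$, and $t_Q(\gamma)\geq c\Lambda\log^2n$. Bernstein's inequality therefore gives
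$$
\PP\left(|T_Q(\gamma)/t_Q(\gamma)-1|>0.01\right)\leq2\exp(-c\log^2n).
$$
The number of pairs $(Q,\gamma)$ is polynomial in $n$, and $nh_n^d$ grows like a positive power of $n$. Using also~(\ref{max}), we see that outside an event of probability $\operatorname O(\exp(-c\log^2n))$, all these ratios lie in $[0.99,1.01]$ and $Y_Q\geq g_Q-1/\log n$ for all $Q$. We work outside this event.

The function $P_a$ is a nonnegative combination of powers with exponents in $[1,\amax]$, so
$$
1+U/u\leq P_a(u+U)/P_a(u)\leq(1+U/u)^{\amax}.
$$
Let $\gamma^*$ be the grid point with $\delta_n\leq g_Q-\gamma^*<2\delta_n$. For large $n$ we have $\sup_Qg\leq g_Q+\delta_n$. Thus $\gamma^*\geq Y_Q-3\delta_n$, and $u\leq3U$ throughout $Q$ when $\gamma=\gamma^*$. It follows that $t_Q(\gamma^*-\delta_n)\geq\frac43t_Q(\gamma^*)$, so $\gamma^*$ satisfies the condition defining $\widetilde g_n$. On the other hand, a grid point $\gamma\in[Y_Q-3\delta_n,\,g_Q-10\amax\delta_n]$ has $t_Q(\gamma-\delta_n)\leq e^{1/10}t_Q(\gamma)$, and does not satisfy it. Therefore $\sup_E|\widetilde g_n-g|\leq K\delta_n$. The almost sure statement follows from the Borel--Cantelli lemma. \CQFD

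For the lower bound, we first measure how well mixing over the index can hide a displacement of the endpoint. Let $\mathcal H$ be the set of densities $p$ on $(0,1)$ such that $p(s)\leq2\amax s^{\amin-1}$ and
$$
\left|\int_0^sp(t)\,dt-Cs^a\right|\leq Ms^{a+\beta},\qquad0<s\leq1,
$$
for some $a\in I$ and $C\in[1/M,M]$. Densities are extended by zero to $\RR$. If $1-Y/(1+\eps)$ has density $p$, then $1-Y$ has density $p^\eps(s)=(1+\eps)^{-1}p((s+\eps)/(1+\eps))$. Define
$$
\mathsf d(p,p')=\int\frac{(p-p')^2}{p+p'},\qquad\Delta(\eps)=\inf\left\{\mathsf d(p,\widetilde p^{\,\eps}):\ p,\widetilde p\in\operatorname{co}\mathcal H\right\},
$$
where $\operatorname{co}\mathcal H$ is the set of finite mixtures of elements of $\mathcal H$. Note that $\mathsf d$ dominates the squared Hellinger distance.

\begin{Prop}
\label{propDelta}
For all small $\eps>0$, $\Delta(\eps)\leq\eps^\kappa\log^K(1/\eps)$.
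\end{Prop}

{\bf Proof of Proposition~\ref{propDelta}.} We may assume that $\Delta(\eps)>0$. Let $\omega$ be given by Lemma~\ref{lemdual}, let $\xi=\log\log(1/\eps)$, and put
$$
\Omega(z)=\int_1^{1/\eps}\omega(\eps s)s^{z-1}ds,\qquad v=\log^+|\Omega|,\qquad v^*(x)=\sup_{y\in\RR}v(x+iy).
$$
The function $v$ is continuous, subharmonic and bounded on every left half-plane. By the three lines theorem $v^*$ is convex. Being bounded at $-\infty$, it is also nondecreasing. For $a\in I$, let $\theta(a)=\sup_{j\geq1}v(a-j)$, the supremum being over integers, and let $\theta=\theta(\amax)$.

{\it Step 1: inequalities for $v$.} The density $p_a(s)=as^{a-1}$ belongs to $\mathcal H$ for $a\in I$. Let
$$
\sigma(a)=(1+\eps)^a\int\omega p_a^\eps-\int\omega p_a=a\int_{-\eps}^1\omega(s)(s+\eps)^{a-1}ds-a\int_0^1\omega(s)s^{a-1}ds.
$$
Lemma~\ref{lemdual} shows that
\begin{equation}
\label{sig1}
\Delta(\eps)\vee\left|\int\omega p_a\right|\vee\int\omega^2p_a\leq8\sigma(a).
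\end{equation}
Let $\tau=\int s^\beta\operatorname{sgn}(\omega(s))p_{\amax}(s)\,ds\in[-1,1]$. For a small constant $c\leq1/2$, the density $p_{\amax}(s)[1-c\tau+cs^\beta\operatorname{sgn}\omega(s)]$ belongs to $\mathcal H$. Its integral against $\omega$ is thus nonpositive, which with~(\ref{sig1}) gives
\begin{equation}
\label{sig2}
\int_0^1|\omega(s)|s^{r-1}ds\leq K\sigma(\amax).
\end{equation}
Since $|\omega|\leq2$, the range $s\leq\eps$ contributes $\operatorname O(\eps^a)$ to $\sigma(a)$. For $s\geq\eps$, expand $(s+\eps)^{a-1}$ in powers of $\eps$, with remainder $\operatorname O(\eps^Js^{a-1-J})$ where $J=\lceil\amax\rceil+1$. We get
\begin{equation}
\label{sig3}
\sigma(a)=a\eps^a\sum_{j=1}^{J-1}\binom{a-1}j\Omega(a-j)+\operatorname O(\eps^a)\leq K\eps^ae^{\theta(a)}.
\end{equation}
Now $\int\omega p_a=a\eps^a\Omega(a)+\operatorname O(\eps^a)$. The Cauchy--Schwarz inequality gives $|\Omega(a/2+iy)|^2\leq K\eps^{-a}\log(1/\eps)\int\omega^2p_a$, and $|\Omega(r+iy)|$ is at most $\eps^{-r}$ times the integral in~(\ref{sig2}). From (\ref{sig1})--(\ref{sig3}) we deduce, for all $a\in I$ and some constant $K_1$,
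\begin{align}
v(a)&\leq\theta(a)+K_1,\label{v1}\\
v^*(a/2)&\leq\theta(a)/2+\operatorname O(\xi),\label{v2}\\
v^*(r)&\leq\theta+\beta\log(1/\eps)+\operatorname O(1).\label{v3}
\end{align}
If $a$ and $a-1$ are in $I$, then~(\ref{v1}) implies $\theta(a)\leq\theta(a-1)+K_1$. By iteration,
\begin{equation}
\label{v4}
\theta(a)\leq v^*(a-k(a))+\operatorname O(1).
\end{equation}
Put $\Gamma=\theta/2+\beta\log(1/\eps)$. We shall show that
\begin{equation}
\label{goal}
\theta/2\leq q\Gamma+\operatorname O(\xi).
\end{equation}
This means that $\theta\leq2\beta q(1-q)^{-1}\log(1/\eps)+\operatorname O(\xi)$, and it proves the proposition because $\Delta(\eps)\leq K\eps^{\amax}e^\theta$.

If $\lambda\leq0$, then (\ref{v4}) and (\ref{v2}) give $\theta\leq v^*(m)+\operatorname O(1)\leq\theta/2+\operatorname O(\xi)$, which is~(\ref{goal}). From now on, let $\lambda>0$. We may also assume that $\theta/2\geq q\Gamma$.

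{\it Step 2: the left of the strip.} Let $\lambda_0=\lambda\wedge(m+1-\amin)_+$, as in Lemma~\ref{lemV}. Suppose that $\lambda_0>0$. The point $a=\amax-\lambda-\lambda_0=m-\lambda_0+k$ lies in $I$, and $a-k(a)=m-\lambda_0$. By (\ref{v2}) and (\ref{v4}), $v^*(a/2)\leq v^*(m-\lambda_0)/2+\operatorname O(\xi)$. With $t=2\lambda_0/(\lambda+\lambda_0)\in(0,1]$ we have $m-\lambda_0=ta/2+(1-t)m$, so convexity gives
$$
v^*(m-\lambda_0)\leq\frac t2\,v^*(m-\lambda_0)+(1-t)\frac\theta2+\operatorname O(\xi).
$$
Hence $v^*(m-\lambda_0)\leq(1-\lambda_0/\lambda)\theta/2+\operatorname O(\xi)$. By~(\ref{v2}), this also holds if $\lambda_0=0$. Using convexity on $[m-\lambda_0,m]$ and monotonicity to the left of this interval, we obtain for all $x\leq m$
\begin{equation}
\label{vleft}
v^*(x)\leq\frac\theta2-\frac\theta2\,\frac{(m-x)\wedge\lambda_0}{\lambda}+\operatorname O(\xi)\leq\frac\theta2+\Gamma V(x)+\operatorname O(\xi).
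\end{equation}

{\it Step 3: comparison with $V$.} On $\{\re z\leq r\}$, consider
$$
\Xi(z)=v(z)-\theta/2-\Gamma V(z)-(K_1+1)(\re z-m+1)_+.
$$
This function is bounded and continuous, and it is subharmonic on $\Sigma\setminus I$. Let $S$ be its supremum. By (\ref{v3}) and (\ref{vleft}), $\Xi\leq K\xi$ outside $\Sigma$. For $a\in I$ and $j\geq1$, Lemma~\ref{lemV}(i) gives $V(a-j)\leq V(a)$. Together with~(\ref{v1}) and $a>m$, this yields $\Xi(a)\leq\sup_{j\geq1}\Xi(a-j)-1\leq S-1$. The maximum principle for bounded subharmonic functions on $\Sigma\setminus I$ now gives $S\leq\max(K\xi,S-1)$, so that $S\leq K\xi$. Finally, $V(\amax-j)\leq V(\amax)=q$, whence $\theta\leq\theta/2+q\Gamma+\operatorname O(\xi)$. This is~(\ref{goal}). \CQFD

It remains to realise these mixtures by letting the index oscillate with the covariate.

{\bf Proof of Theorem~\ref{lower}.} Let $X$ be uniform. Put $\eps=2n^{-\rho}(\log n)^{-K'}$, with $K'$ to be chosen, $u(x)=(\eps-\|x-x_0\|^\eta)_+$, and $\delta=2\eps^\kappa\log^K(1/\eps)$ with $K$ as in Proposition~\ref{propDelta}. For large $n$ and each $u\in[0,\eps]$, there are $p,\widetilde p\in\operatorname{co}\mathcal H$ with $\mathsf d(p,\widetilde p^{\,u})<\delta$. The map $u\mapsto\widetilde p^{\,u}$ is continuous in $L^1$, and $\mathsf d$ is $L^1$-continuous by~(\ref{variational}). The same pair therefore serves in a neighbourhood of $u$, and finitely many pairs serve for all of $[0,\eps]$.

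We can thus partition $E$ into finitely many Borel sets $E_i$ of measure at most $n^{-3}$, and choose $p_i,\widetilde p_i\in\operatorname{co}\mathcal H$, so that
$$
\mathsf d\big(p_i,\widetilde p_i^{\,u(x)}\big)\leq\delta\,\ind_{\{u(x)>0\}}\qquad\textrm{for }x\in E_i.
$$
We define two finitely supported priors on $\mathcal P$. Under the first, $g=1$, and the conditional density of $1-Y/g(X)$ on $E_i$ is an element of $\mathcal H$ drawn according to the mixing weights of $p_i$, independently for each $i$. Under the second, $g=1+u$ and $\widetilde p_i$ replaces $p_i$.

With probability at least $1-1/n$, no $E_i$ contains two design points. Given such a design, and after averaging over the prior, the variables $1-Y_j$ are independent. Their densities are $p_i$ under the first prior and $\widetilde p_i^{\,u(X_j)}$ under the second, where $X_j\in E_i$. The set $\{u>0\}$ has measure at most $2^d\eps^{d/\eta}$. By subadditivity of the squared Hellinger distance over products, the total variation distance between the two averaged laws of the sample is at most
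$$
1/n+\big(2^dn\,\eps^{d/\eta}\delta\big)^{1/2}.
$$
As $\rho(\kappa+d/\eta)=1$, this tends to 0 for $K'$ large enough. The two values of $g(x_0)$ differ by $\eps$. Under one of the priors, any estimator therefore errs by at least $\eps/2$ with probability at least $1/2-\operatorname o(1)$.

To obtain smooth nuisance functions, choose compact sets $E_i'\subset E_i$ which together miss a measure of at most $n^{-2}$. Take smooth functions $\chi_i,\widetilde\chi_i$ with values in $[0,1]$ such that $\chi_i=1$ on $E_i'$, $\widetilde\chi_i=1$ on the support of $\chi_i$, and the $\widetilde\chi_i$ have disjoint supports. If the density drawn for $E_i$ has index $a_i$ and distribution function $F_i$, put $\alpha=\amax+\sum_i(a_i-\amax)\widetilde\chi_i$ and take for the right-hand side of~(\ref{hall})
$$
s^{\alpha(x)}+\sum_i\chi_i(x)\left[F_i(s)-s^{a_i}\right].
$$
At each $x$, this is a convex combination of two admissible distribution functions with the same index. Hence $(H)$ holds, with $\alpha$, $C$ and $D$ smooth in $x$. The law of the sample changes by at most $1/n$ in total variation. \CQFD

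{\bf Proof of Corollary~\ref{corkappa}.} (i) The condition $\amax\leq2k$ means $\lambda\leq0$, and then $q=0$. Otherwise $0<q<\lambda/L$ by Lemma~\ref{lemV}. The value of~(\ref{defkappa}) at $q=\lambda/L$ is $k(\amax+2\beta)/(k+\beta)$.

(ii) The inequality $\kappa>\kappa_0$ follows from (i). Let $w=\amax-\amin\to0$; in this proof, constants do not depend on $w$. Eventually $k=1$ and $\amin-1>m$, so Lemma~\ref{lemV} gives, for $a\in I$,
$$
\int G(a,a')\,\mu(da')=\frac1L+\int G(a-1,a')\,\mu(da')=\frac1L+\operatorname O(\mu(I)).
$$
On $I^2$ we have $G(a,a')=-\log|a-a'|+\operatorname O(1)$. Integrate in $a$ against the arcsine law of $I$, whose logarithmic potential equals $\log(4/w)$ on $I$. This gives $\mu(I)\sim1/(L|\log w|)$, and therefore
$$
\frac\lambda L-q=\int G(\amax-1,a')\,\mu(da')\sim\frac{G(\amax-1,\amax)}{L|\log w|}.
$$
The derivative of $\kappa$ with respect to $q$ at $\lambda/L$ is $-2\beta L^2/(1+\beta)^2$. We conclude by~(\ref{green}), since $2L=\amax+2\beta$. \CQFD

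{\bf Proof of Corollary~\ref{corend}.} For the upper bound, put all the observations in a single cell and take $\eps_n=(n^{-1}\log^2n)^{1/\kappa}$. Proposition~\ref{propmoments} applies to each observation. The proof of Theorem~\ref{upper} then holds with a sum over the observations in place of the integral defining $t_Q$. For the lower bound, take $g=1$ or $g=1+\eps$, and draw the density of each $1-Y_j/g$ independently from one of the two mixtures provided by Proposition~\ref{propDelta}. The squared Hellinger distance between the averaged laws is at most $2n\eps^\kappa\log^K(1/\eps)$, and we conclude as for Theorem~\ref{lower}. \CQFD

\section*{Appendix: Auxiliary results and proofs}

In the first three lemmas we assume that $\lambda>0$. For the potential theory used here (regular boundary points, the Riesz decomposition, the maximum principle for bounded functions on unbounded domains), see Ransford (1995). The Green function of $\Sigma$ with pole $a\in I$ is
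\begin{equation}
\label{green}
G(z,a)=-\log|B_a(z)|,\qquad B_a(z)=\frac{\sin(\vartheta(a-z))}{\sin(\vartheta(a+z-2m))},\qquad\vartheta=\frac\pi{2L}.
\end{equation}
Indeed, $B_a$ is bounded and holomorphic on $\Sigma$, it has modulus 1 on $\partial\Sigma$, and its only zero in $\Sigma$ is a simple one at $a$.

\begin{Lem}
\label{lemG}
For $z\in\overline\Sigma$ and $a\in I$, $G(z,a)\leq G(\re z,a)$. The function $G(\cdot,a)$ is convex on $[m,a)$. For $x\in[m,r]$, the function $G(x,\cdot)$ is nondecreasing to the left of $x$ and nonincreasing to its right.
\end{Lem}

{\bf Proof of Lemma~\ref{lemG}.} Let $s_1=\sin(\vartheta(a-x))$ and $s_2=\sin(\vartheta(a+x-2m))$, so that $|s_1|\leq s_2$. The three claims follow from the identities
$$
|B_a(x+iy)|^2=\frac{s_1^2+\sinh^2(\vartheta y)}{s_2^2+\sinh^2(\vartheta y)},\quad\partial_x^2G=\vartheta^2(s_1^{-2}-s_2^{-2}),\quad\partial_aG=-\frac{\vartheta\sin(2\vartheta(x-m))}{s_1s_2}.
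$$
\CQFD

The next lemma solves the boundary value problem on which both theorems depend. Let $\lambda_0=\lambda\wedge(m+1-\amin)_+$.

\begin{Lem}
\label{lemV}
The exit position $\zeta$ is well defined and $0<q<\lambda/L$. There is a continuous function $V:\{\re z\leq r\}\to[-q,1]$, equal to $1$ if $\re z=r$ and to $-q\lambda^{-1}[(m-\re z)\wedge\lambda_0]$ if $\re z\leq m$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $V(z-1)\leq V(z)$ for all $z$, with equality on $I$, and $V(\amax)=q$.
\item For some finite positive measure $\mu$ on $I$,
$$
V(z)=\frac{\re z-m}L-\int G(z,a)\,\mu(da),\qquad z\in\overline\Sigma.
$$
\item With the notation~(\ref{defW}), $W\geq\ell$ on $(-\infty,m+\lambda]$, and $W(a-k(a))=V(a)$ for $a\in I$.
\item For all large $T$, $\sup_{a\in I}\int(G(a,a')-T)_+\,\mu(da')\leq Ke^{-cT}$.
\end{enumerate}
\end{Lem}

{\bf Proof of Lemma~\ref{lemV}.} We follow the motion along a Markov chain $(\zeta_j)$. If $\zeta_j\in\Sigma$, run a Brownian motion from $\zeta_j$ until it is first in $I\cup\partial\Sigma$, and subtract 1 if it stops in $I$. The result is $\zeta_{j+1}$. Points outside $\Sigma$ are absorbing. If $N_j$ is the number of subtractions in the first $j$ steps, then $\re\zeta_j+N_j$ is a martingale. Starting from $z\in\Sigma$ we have $\re\zeta_j\geq m-1$, so $\EE_zN_j\leq L+1$ and $\PP_z(\zeta_j\in\Sigma)\leq(L+1)/j$. The chain is thus absorbed almost surely, at the point $\zeta$.

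Define $V$ outside $\Sigma$ as in the statement, and put $V(z)=\EE_zV(\zeta)$ on $\Sigma$. Then $V(a)=V(a-1)$ on $I$. Since $(m-\re\zeta)_+\leq(m+1-\amin)_+$, truncating this quantity at $\lambda_0$ or at $\lambda$ gives the same result. Definition~(\ref{defq}) therefore says exactly that $V(\amax)=q$. It follows that $V(m+\lambda)=q$. Also $q>0$, because a Brownian motion started at $m+\lambda$ has a positive probability of leaving $\Sigma\setminus I$ through the right side.

Let $V_0$ equal $(\re z-m)/L$ on $\Sigma$ and $V$ elsewhere, and let $V_j(z)=\EE_zV_0(\zeta_j)$. Then $V_j\to V$ uniformly. On $\Sigma\setminus I$, the function $V_{j+1}$ is the bounded solution of the Dirichlet problem with data $0$ on the left side, $1$ on the right side and $V_j(a-1)$ at $a\in I$. All boundary points are regular, so the $V_j$ and $V$ are continuous. As $V_0(a-1)\leq V_0(a)$, we have $V_1\leq V_0$, and the sequence $(V_j)$ is nonincreasing. In particular, $V_j(m+\lambda)\geq q$.

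We show by induction that $V_j$ is subharmonic on $\Sigma$. This is clear for $j=0$. Assume it for $j$. Then $V_0-V_j$ is bounded, nonnegative and superharmonic on $\Sigma$, harmonic off $I$, and zero on $\partial\Sigma$. By the Riesz decomposition, it is the Green potential of a finite measure on $I$. Lemma~\ref{lemG} shows that $V_j(z)\geq V_j(\re z)$ and that $V_j$ is concave on $[m,\amin)$. Since $V_j(m)=0$ and $V_j(m+\lambda)\geq q$,
\begin{equation}
\label{chord}
V_j(z)\geq q(\re z-m)/\lambda\qquad\textrm{for }\re z\leq m+\lambda,
\end{equation}
the case $\re z\leq m$ being immediate. Equality holds on the line $\re z=m$, so $V_j$ satisfies the local submean inequality there. To the left of this line it is a convex function of $\re z$. Hence $V_j$ is subharmonic on all of $\{\re z<r\}$.

Consequently $V_j(z-1)$ is subharmonic on $\Sigma$. It is at most $V_{j+1}(z)$ on $\partial\Sigma$ and equal to it on $I$, so the maximum principle gives
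\begin{equation}
\label{shift}
V_j(z-1)\leq V_{j+1}(z)\qquad\textrm{for }z\in\overline\Sigma.
\end{equation}
At each point of $I$, the function $V_{j+1}$ is thus touched from below by a subharmonic function, and it satisfies the local submean inequality. This completes the induction.

Letting $j\to\infty$ in~(\ref{shift}) gives (i), the inequality being clear for $\re z\leq m$. The limit $V$ is subharmonic on $\Sigma$ and harmonic off $I$, so the Riesz decomposition gives (ii). The measure $\mu$ is not zero, since $V(\amax)=V(m+\lambda)$. Hence $q=V(m+\lambda)<\lambda/L$. The first claim of (iii) follows from~(\ref{chord}). The second holds because $W=V$ on $[\amin-1,r]$.

For (iv), we first prove that, for some $c>0$,
\begin{equation}
\label{holder}
|V(z)-V(x)|\leq K|z-x|^c\qquad\textrm{for all real }x\leq\amax\textrm{ and all }z.
\end{equation}
Only small values of $t=|z-x|$ matter. By (ii), $V$ is locally Lipschitz off $I$, with constant $\operatorname O(1+1/\operatorname{dist}(\cdot,I))$. Thus~(\ref{holder}) holds for $x\leq\amin-1$. Suppose that it holds for $x\leq y$, where $y\geq\amin-1$, and let $x\in I$ with $x\leq y+1$. Since $V(a)=V(a-1)$ on $I$, we have $|V(a)-V(x)|\leq Kt^{c/2}$ for all $a\in I$ in the disc of centre $x$ and radius $\sqrt t$. The segment $I$ contains a radius of this disc. By the square root estimate for harmonic measure in a slit disc, a Brownian motion started at $z$ leaves the disc before meeting $I$ with probability $\operatorname O(t^{1/4})$. Hence $|V(z)-V(x)|\leq K(t^{c/2}+t^{1/4})$. For $x<\amin$, use the Lipschitz bound if $\amin-x\geq\sqrt t$, and otherwise compare both $V(z)$ and $V(x)$ with $V(\amin)$. So~(\ref{holder}) holds for $x\leq(y+1)\wedge\amax$ with a smaller $c$, and finitely many steps prove it.

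For $a\in I$ and small $t$, Jensen's formula and~(\ref{holder}) give
$$
\int\log^+\frac t{|a-a'|}\,\mu(da')=\frac1{2\pi}\int_0^{2\pi}V(a+te^{is})\,ds-V(a)\leq Kt^c.
$$
Since $G(a,a')\leq\log(K/|a-a'|)$ on $I^2$, the choice $t=Ke^{-T}$ proves (iv). \CQFD

We now build a weight whose Mellin transform has size about $R^V$. The first step replaces $\mu$ by point masses at its quantiles, a usual method in weighted polynomial approximation (see Saff and Totik, 1997).

\begin{Lem}
\label{lemphi}
There is a constant $b\geq1$ such that, for every large $R$, one can find a continuous function $\varphi:[1,\infty)\to\RR$ for which, with $\Phi(x)=\int_1^\infty s^x\varphi(s)\,ds$,
\begin{enumerate}[label=(\roman*)]
\item $|\varphi(s)|\leq KR^{W^*(x)}s^{-x-1}$ for all $s\geq1$ and $x\leq r$;
\item $\Phi(x)\geq R^{W(x)}-KR^{-q}\log R$ for $0\leq x<\amin$;
\item $|\Phi(a)|\leq R^{V(a)}(\log R)^b$ for $a\in I$.
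\end{enumerate}
\end{Lem}

{\bf Proof of Lemma~\ref{lemphi}.} {\it Step 1: a Blaschke product.} Let $\nu=\sum_j\delta_{a_j}$ be the measure on $I$ with distribution function $a\mapsto\lfloor\mu([\amin,a])\log R\rfloor$, and put
$$
B(z)=R^{(z-m)/L}\prod_jB_{a_j}(z).
$$
The poles of $B_a$ are the points of $2m-a+2L\mathbb Z$, and $2m-\amin<k$. So $B$ is holomorphic near the strip $k\leq\re z\leq r$. It is real on the real axis and positive on $[k,\amin)$.

For $m\leq x<\amin$, the function $G(x,\cdot)$ is nonnegative and nonincreasing on $I$. Therefore $\int G(x,\cdot)\,d\nu\leq\log R\int G(x,\cdot)\,d\mu$, and Lemma~\ref{lemG} gives
\begin{equation}
\label{B1}
|B(z)|\geq R^{V(\re z)}\qquad\textrm{for }m\leq\re z<\amin.
\end{equation}
We also have
\begin{equation}
\label{B2}
|B(z)|\leq R^{W^*(\re z)}\qquad\textrm{for }k\leq\re z\leq r.
\end{equation}
This is clear for $\re z\geq m$. For $k=m-\lambda\leq\re z\leq m$, it follows from the identity $B(z)=1/B(2m-z)$, from~(\ref{B1}) and from Lemma~\ref{lemV}(iii).

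For $a\in I$, the function $G(a,\cdot)\wedge T$ is unimodal with values in $[0,T]$. An integration by parts and Lemma~\ref{lemV}(iv) give
$$
\int G(a,\cdot)\,d\nu\geq\log R\int(G(a,\cdot)\wedge T)\,d\mu-3T\geq\log R\int G(a,\cdot)\,d\mu-Ke^{-cT}\log R-3T.
$$
Taking $T=c^{-1}\log\log R$, we obtain
\begin{equation}
\label{B3}
|B(a)|\leq R^{V(a)}(\log R)^K\qquad\textrm{for }a\in I.
\end{equation}

{\it Step 2: a correction to the left of $m$.} The function $B$ may be smaller than $R^{\ell}$ on $[k,m]$. To correct this, let
$$
H(z)=e^{z^2}R^{q(z-m)/\lambda}/B(z),\qquad m\leq\re z\leq m+\lambda.
$$
By~(\ref{B1}) and Lemma~\ref{lemV}(iii), $|H(z)|\leq|e^{z^2}|$. With the lines oriented upwards, define
$$
H_+(z)=\frac1{2\pi i}\int_{\re z'=m}\frac{H(z')}{z-z'}\,dz',\qquad H_-(z)=\frac1{2\pi i}\int_{\re z'=m+\lambda}\frac{H(z')}{z-z'}\,dz'
$$
for $\re z>m$ and $\re z<m+\lambda$ respectively. Both functions are real on the real axis, and $H_+-H_-=H$ between the lines by Cauchy's formula. There is a constant $K_2$ which bounds $|H_+|$ on $\re z\geq m+\lambda/2$ and $|H_-|$ on $\re z\leq m+\lambda/2$. The two formulas
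$$
A(z)=\begin{cases}e^{z^2}B(z)\,[K_2+1+H_+(z)],&\re z>m,\\[2pt]
e^{z^2}B(z)\,[K_2+1+H_-(z)]+e^{2z^2}R^{q(z-m)/\lambda},&\re z<m+\lambda,\end{cases}
$$
agree on their common domain, and so define a holomorphic function near $k\leq\re z\leq r$. We use the first to the right of $m+\lambda/2$ and the second to its left. From (\ref{B1})--(\ref{B3}) and $q/\lambda<1/L$ we get
\begin{equation}
\label{Abounds}
\begin{gathered}
|A(x+iy)|\leq Ke^{-y^2}R^{W^*(x)}\quad(k\leq x\leq r),\\
A(x)\geq R^{W(x)}\quad(k\leq x<\amin),\qquad|A(a)|\leq R^{V(a)}(\log R)^K\quad(a\in I).
\end{gathered}
\end{equation}

{\it Step 3: inversion.} For $s>0$, let $\varphi(s)=(2\pi i)^{-1}\int_{\re z=x}A(z)s^{-z-1}dz$. This is real and does not depend on $x\in[k,r]$. By~(\ref{Abounds}), the bound in (i) holds for all such $x$ and all $s>0$. For $s\geq1$ it extends to $x<k$, where $W^*(x)=W^*(k)=-q$. Mellin inversion gives $A(x)=\int_0^\infty s^x\varphi(s)\,ds$ for $k<x<r$.

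If $k+1/\log R\leq x\leq\amax$, the bound at the point $k$ gives
$$
|\Phi(x)-A(x)|\leq KR^{-q}\int_0^1s^{x-k-1}ds\leq KR^{-q}\log R.
$$
With~(\ref{Abounds}) and $V\geq-q$, this proves (iii), and also (ii) for these $x$. If $x\leq k+1/\log R$, then $R^{W(x)}\leq KR^{-q}$, and the bound at the point $k+2/\log R$ gives $|\Phi(x)|\leq KR^{-q}\log R$. So (ii) holds in this case too. \CQFD

The last lemma is the form of Le Cam's duality used in Proposition~\ref{propDelta}.

\begin{Lem}
\label{lemdual}
If $\Delta(\eps)>0$, there is a Borel function $\omega:[-\eps,1]\to[-2,2]$ such that, for all $p,\widetilde p\in\mathcal H$,
$$
\int\omega p\leq0\leq\int\omega\widetilde p^{\,\eps}\qquad\textrm{and}\qquad\Delta(\eps)\vee\int\omega^2p\leq8\int\omega\,(\widetilde p^{\,\eps}-p).
$$
\end{Lem}

{\bf Proof of Lemma~\ref{lemdual}.} Pointwise maximisation shows that
\begin{equation}
\label{variational}
\mathsf d(p,p')=\max_{|\phi|\leq1}\int\left[2\phi\,(p'-p)-\phi^2(p+p')\right].
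\end{equation}
In particular, $\mathsf d$ is Lipschitz on pairs of densities in $L^1$. So $\Delta(\eps)$ is also the infimum of $\mathsf d$ over the product of the closed convex hulls of $\mathcal H$ and of $\{p^\eps:p\in\mathcal H\}$. Each hull is dominated by an integrable function, and is therefore weakly compact in $L^1$. The integral in~(\ref{variational}) is affine and weakly continuous in $(p,p')$. It is concave and norm continuous in $\phi\in L^\infty$. Under these conditions, the minimax theorem of Sion (1958) allows us to exchange the infimum and the supremum. Hence there is $\phi$ with $|\phi|\leq1$ such that
\begin{equation}
\label{saddle}
2\int\phi\,(p'-p)\geq\int\phi^2(p+p')+\Delta(\eps)/2
\end{equation}
for all $p\in\mathcal H$ and all $p'=\widetilde p^{\,\eps}$ with $\widetilde p\in\mathcal H$.

Let $t=\sup_{p\in\mathcal H}\int\phi p$ and $\omega=\phi-t$. By~(\ref{saddle}), $\int\phi p\leq t\leq\int\phi p'$, which is the first claim. This also implies $t^2\leq\int\phi^2(p+p')$, and so $\int\omega^2p\leq4\int\phi^2(p+p')$. Since $\int\omega\,(p'-p)=\int\phi\,(p'-p)$, the second claim follows from~(\ref{saddle}). \CQFD

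\section*{References}

Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} {\bf 19}, 633--667.

Einmahl, J.H.J., He, Y. (2023). Extreme value inference for heterogeneous power law data. {\it Ann. Statist.} {\bf 51}, 1331--1356.

Girard, S., Guillou, A., Stupfler, G. (2013). Frontier estimation with kernel regression on high order moments. {\it J. Multivariate Anal.} {\bf 116}, 172--189.

Girard, S., Guillou, A., Stupfler, G. (2014). Uniform strong consistency of a frontier estimator using kernel regression on high order moments. {\it ESAIM Probab. Stat.} {\bf 18}, 642--666.

Hall, P. (1982). On estimating the endpoint of a distribution. {\it Ann. Statist.} {\bf 10}, 556--568.

Hall, P., Nussbaum, M., Stern, S.E. (1997). On the estimation of a support curve of indeterminate sharpness. {\it J. Multivariate Anal.} {\bf 62}, 204--232.

Hall, P., Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. {\it Bernoulli} {\bf 15}, 614--633.

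H\"ardle, W., Park, B.U., Tsybakov, A. (1995). Estimation of non-sharp support boundaries. {\it J. Multivariate Anal.} {\bf 55}, 205--218.

Jirak, M., Meister, A., Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.} {\bf 42}, 1970--2002.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf 1}, 38--53.

Polyanskiy, Y., Suresh, A.T., Wu, Y. (2017). Sample complexity of population recovery. {\it Proceedings of the Conference on Learning Theory}, PMLR {\bf 65}.

Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). {\it Potential Theory in the Complex Plane}, Cambridge University Press.

Robins, J.M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Stat. Med.} {\bf 16}, 285--319.

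Saff, E.B., Totik, V. (1997). {\it Logarithmic Potentials with External Fields}, Springer.

Sion, M. (1958). On general minimax theorems. {\it Pacific J. Math.} {\bf 8}, 171--176.

\end{document}
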